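\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\intercal}
\allowdisplaybreaks

\title{\large\bf Efficient estimation of structural failure time models for intermittent treatment under unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patients who refill their prescriptions promptly often differ from other patients in ways that dispensation records do not show. Existing estimators for the continuous-time structural failure time model assume that there is no such unmeasured confounding. We allow the refill intensity to be multiplied by an unobserved positive martingale, which may depend on the counterfactual failure time and may drive the time-varying covariates. In this larger model we find the orthogonal complement of the nuisance tangent space exactly. Suppose that early refills are possible and that the measured part of the intensity follows a parametric model. Under regularity conditions, we prove that the treatment effect is identified, that its information is nonsingular, and that an explicit estimator attains the semiparametric efficiency bound. No instrument, proxy or outcome model is used, and the estimator remains consistent when the refill model is wrong. We also give root-$n$ estimators for records without early refills and for censoring that depends on the unmeasured confounder.
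\end{abstract}

\section{Introduction}

Structural nested failure time models describe how a time-varying treatment stretches or shortens survival, and g-estimation fits them in the presence of time-dependent confounding \citep{robins1992}. \citet{lok2017} gave foundations for such models in continuous time. \citet{yang2020} developed semiparametric theory for the continuous-time structural failure time model (ctSFTM) when treatment is stopped for good. \citet{wang2024} extended that theory to treatment that is interrupted and refilled. Their main theorem describes the orthogonal complement of the nuisance tangent space. From it they obtain a doubly robust estimator that is locally efficient among estimating functions linear in the baseline failure time. For censored data, \citet{mertens2018} improved weighted g-estimation by augmentation.

All of these estimators assume no unmeasured confounding. For refill data this assumption is doubtful, since good adherence predicts survival even when the drug is a placebo \citep{cdp1980,simpson2006}. The available alternatives rely on instruments \citep{robins1991,bu2026}, on parallel trends in a repeatedly measured outcome \citep{shahn2022}, or on a joint model for the treatment, the outcome and the latent confounder \citep{abbring2003,zhu2026}.

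Repeated refills offer another route, because a patient can be compared with himself or herself. This idea underlies the case-crossover design \citep{maclure1991}. It is also used to remove a constant multiplicative frailty from recurrent events \citep{wang2001} and from panel data \citep{chamberlain1985,wooldridge1997}. The closest work to ours is that of \citet{bonhomme2025}. They characterize all moment conditions that are robust to a time-invariant latent variable and to covariate feedback, and they derive efficiency bounds. They have a fixed number of periods and a parametric model for the outcome given the latent variable. In our problem the repeated event is the treatment. The outcome occurs once, has an unspecified distribution, and ends the record, and the confounder changes over time.

In this work we extend the main theorem of \citet{wang2024} to a model with unmeasured confounding, and we do not need their assumption of conditionally independent counting processes (Theorem~\ref{thm1}). We then show that the larger model still identifies the treatment effect (Theorem~\ref{thm2}). Our estimator is efficient among all regular asymptotically linear estimators in that model, with no restriction to a linear class (Theorem~\ref{thm3}). Theorems~\ref{thm4} and~\ref{thm5} treat records without early refills and nonignorable censoring. To our knowledge, these are the first root-$n$ and efficiency results for the ctSFTM that use neither an instrument nor the absence of unmeasured confounding.

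\section{Notation, model, and assumptions}

\subsection{Revisit of the ctSFTM for intermittent treatment}

We observe $n$ independent and identically distributed patients and omit the patient index. Censoring is deferred to Section~\ref{sec:cens}. Let $\tau>0$ be the failure time, let $0=W_0<W_1<\dots<W_K<\tau$ be the recorded pickup times, and let $N_t=\sum_{k=1}^K\one(W_k\le t)$. Each pickup supplies $w$ units of time, and a supply collected early is started when the previous one ends. Thus $V_0=0$, $V_k=\max(W_k,V_{k-1}+w)$, and the treatment indicator $A_t$ equals one exactly on $\bigcup_k[V_k,V_k+w)$. In particular $A_t=1$ on $[W_k,W_k+w)$.

Let $L_t$ be a c\`adl\`ag covariate process. The effect modifiers $z_t=\{1,g(L_t)^\T\}^\T\in\mathbb R^p$ are also c\`adl\`ag, and $Z_t=A_tz_t$. We write $\Hb_t$ for the history of $N$, $L$ and vital status up to $t\wedge\tau$, so that the data are $O=\Hb_\tau$. Define
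\begin{equation}\label{model}
U_t(\psi)=\int_0^{t\wedge\tau}\exp(\psi^\T Z_r)\dd r,\qquad U(\psi)=U_\tau(\psi).
\end{equation}
The ctSFTM states that $U(\psi^*)$ mimics the failure time that would be seen without treatment. We abbreviate $U_t=U_t(\psi^*)$ and $U=U(\psi^*)$. As in equation (2) of \citet{wang2024}, assumptions on confounding are stated for $U$, which is the counterfactual time itself under rank preservation. Let $\F_t$ and $\G_t$ be the usual augmentations of $\sigma(\Hb_t)$ and $\sigma(\Hb_t,U)$.

Throughout, $\tau\le\bar\tau$ for a constant $\bar\tau$, and $z$ is bounded. The process $N$ has a bounded $\F$-intensity, which is bounded away from zero while the patient is alive and untreated. Hence $\E e^{cK}<\infty$ for every $c$. Time integrals without limits are over $(0,\tau]$.

No unmeasured confounding means that the $\G$-intensity of $N$ is an $\F$-predictable process $\lambda$. Written in calendar time, and with the last unfinished gap included, the orthogonal complement given by \citet{wang2024} consists of the variables
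\begin{equation}\label{old}
\int\{h_t-\E(h_t\mid\F_{t-})\}(\mathrm dN_t-\lambda_t\dd t),\qquad h\ \text{$\G$-predictable}.
\end{equation}
They work with the adjusted times $V_k$. We keep the recorded times $W_k$, because early pickups turn out to be informative.

\subsection{The proposed model}

\begin{assumption}\label{a1}\textnormal{\textbf{(Driftless Unmeasured Confounding)}}
In some filtration $\G'_t\supseteq\G_t$, the process $N$ has intensity $\xi_{t-}\lambda_t$. Here $\lambda\ge0$ is bounded, $\F$-predictable and zero after $\tau$, and $\xi$ is an unobserved $\G'$-martingale with values in a compact subset of $(0,\infty)$.
\end{assumption}

\begin{remark}\textnormal{\textbf{(Scope of the Model)}}
No unmeasured confounding is the case $\xi\equiv1$. Any bounded patient-specific tendency to adhere is allowed, whatever its association with $U$. This tendency may change at random over time and may affect the covariates, and the covariates may respond to past treatment. Systematic changes in adherence must be captured by $\lambda$.
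\end{remark}

For a $\G$-predictable process $h$, put $G(h)=\int h_t\dd N_t=\sum_{k=1}^Kh_{W_k}$ and $\|h\|^2=\E\int h_t^2\lambda_t\dd t$. With $\zeta=\xi_{\bar\tau}$, the martingale property gives
\begin{equation}\label{key}
\E G(h)=\E\int h_t\xi_t\lambda_t\dd t=\E\Big(\zeta\int h_t\lambda_t\dd t\Big)
\end{equation}
whenever $\E G(|h|)<\infty$. We call $h$ \emph{balanced} if it belongs to
\[
\cH=\Big\{h\ \text{$\G$-predictable}:\ \|h\|<\infty,\ \int h_t\lambda_t\dd t=0\ \text{almost surely}\Big\}.
\]
By \eqref{key}, a balanced $h$ gives $\E G(h)=0$ whatever $\xi$ is. To extract $\psi^*$ from these equations we use two regularity conditions.

\begin{assumption}\label{a2}\textnormal{\textbf{(Continuous Prognosis at Run-out)}}
On a known interval $[0,t_1]$, the failure time has $\F$-hazard $\alpha_t\exp(\psi^{*\T}Z_t)$, where $\alpha$ is adapted, c\`adl\`ag, positive and bounded. Almost surely, neither $\alpha$ nor $z$ jumps at any of the times $W_k+w<\tau\wedge t_1$, $k\ge1$.
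\end{assumption}

The process $\alpha$ is the hazard of $U$ given the observed history, and it is not modelled. It may jump at a pickup, because a pickup carries news about $\xi$. The assumption says that untreated prognosis does not change at the exact instant when a supply is due to end.

\begin{assumption}\label{a3}\textnormal{\textbf{(A Window with Stable Effect Modifiers)}}
There are a rational $s\ge0$, a time $s'\in(s+w,t_1]$ and an event $B_0\in\sigma(\Hb_s)$ on which $\tau>s$, $A_s=0$, and $z_t=z_s$ for $s\le t<s'\wedge\tau$. The matrix $\E(\one_{B_0}z_sz_s^\T)$ is nonsingular.
\end{assumption}

This covers baseline effect modifiers, and modifiers updated at scheduled visits that are sometimes more than $w$ apart. The other covariates may change at any time. The window need not be known, except in Section~\ref{sec:lock}.

Finally, let $\lambda(\gamma)$ be an $\F$-predictable working model, and let $\theta=(\psi,\gamma)$ range over a compact rectangle $\Theta$. Except in Section~\ref{sec:lock}, we take $\log\lambda_t(\gamma)$ and its first two derivatives in $\gamma$ to be uniformly bounded on $(0,\tau]$. The working model therefore allows early pickups.

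\begin{assumption}\label{a4}\textnormal{\textbf{(Treatment Model)}}
We have $\lambda=\lambda(\gamma^*)$, and $\theta^*=(\psi^*,\gamma^*)$ is interior to $\Theta$. The parametrization is not redundant: neither $\xi\lambda(\gamma^*)/\lambda(\gamma)$ with $\gamma\neq\gamma^*$, nor $\xi\,b^\T\partial_\gamma\log\lambda(\gamma^*)$ with $b\ne0$, is driftless. Here $y$ is called driftless if $\E\int h_ty_t\lambda_t\dd t=0$ for all $h\in\cH$.
\end{assumption}

The second sentence excludes parameters, such as an intercept, that could be absorbed into $\xi$ even if $\psi^*$ were known. Supplementary material~\ref{app:ex} gives a distribution that satisfies Assumptions~\ref{a1}--\ref{a4} and under which estimating functions of the form \eqref{old} are biased.

\section{Estimation}

\subsection{The orthogonal complement of the nuisance tangent space}

In this subsection $\lambda$ may belong to any treatment model, parametric or not. A nuisance submodel is a path of laws with $\mathrm dP_\epsilon/\mathrm dP=1+\epsilon X+o(\epsilon)$ in $L^2(P)$. Each $P_\epsilon$ satisfies Assumption~\ref{a1} with the same $\psi^*$, along a path $\lambda^\epsilon=\lambda\{1+\epsilon\beta+o(\epsilon)\}$ of the treatment model, where $\beta$ is bounded and $\F$-predictable and the remainder is uniform. Let $\mathcal B$ be the set of directions $\beta$ of the treatment model. For a parametric model we take differentiable paths of $\gamma$, so that $\mathcal B$ is spanned by $\partial_\gamma\log\lambda(\gamma^*)$. Let $\Lambda$ be the closed linear span of the scores $X$, and let $\Lambda^\perp$ be its orthogonal complement among mean-zero functions of $O$. Vectors are treated coordinatewise.

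\begin{theorem}\label{thm1}
Under Model \eqref{model} and Assumption~\ref{a1},
\[
\Lambda^\perp=\big\{G(h):\ h\in\cH,\ \E G(h\beta)=0\ \text{for all }\beta\in\mathcal B\big\}.
\]
If $\lambda$ is unrestricted, the side condition says that $\lambda_t\E(\xi_{t-}h_t\mid\F_{t-})=0$ almost everywhere. If $K$ is bounded, then $\Lambda^\perp=\{0\}$, even when $\lambda$ is known.
\end{theorem}

The proof is in Supplementary material~\ref{app:1}. At a law with $\xi\equiv1$ and with $\lambda$ unrestricted, $\Lambda^\perp$ consists of the members of \eqref{old} whose integrands are balanced. So the whole cost of admitting $\xi$ is one pathwise constraint. The last statement shows why early pickups matter: if they are impossible, then $K\le\bar\tau/w$ and the information is zero.

\subsection{Identification and efficient estimation}

Let $\kappa$ be a smooth function with compact support in $\{(v,u):0<v<u\}$. For $s\ge0$ and $B\in\sigma(\Hb_s)$ define
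\begin{equation}\label{mom}
m(\theta;s,B,\kappa)=\one_B\sum_{k=1}^K\frac{\exp(\psi^\T Z_{W_k-})}{\lambda_{W_k}(\gamma)}\,\partial_v\kappa\{U_{W_k}(\psi)-U_s(\psi),\,U(\psi)-U_s(\psi)\}.
\end{equation}
The inverse intensity weights are of the kind used by \citet{lin2004}. At $\theta^*$ this function is $G(h)$ with $h_t\lambda_t\dd t=\one_B\,\mathrm d_t\kappa(U_t-U_s,U-U_s)$. Since $\kappa$ vanishes at both $t=0$ and $t=\tau$, the process $h$ is balanced. In words, the weighted pickups of a patient are spread evenly, on average, over that patient's baseline lifetime.

Let $s$ run through the nonnegative rationals, $B$ through a countable algebra generating $\sigma(\Hb_s)$, and $\kappa$ through a countable set that is dense in the $C^2$ norm. Enumerate the resulting functions. Scale the $j$th by a constant so that it and its first two derivatives in $\theta$ are bounded by $2^{-j}K$. This gives a function $m(\theta)$ with values in $\ell^2$. We write $|\cdot|$ for Euclidean and $\ell^2$ norms, and put $\Gamma=\E\,\partial_\theta m(\theta^*)$.

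\begin{theorem}\label{thm2}
Suppose that Assumptions~\ref{a2} and~\ref{a3} hold.
\begin{enumerate}
\item[(a)] If $\E m(\psi,\gamma)=0$ for some $\gamma$, then $\psi=\psi^*$.
\item[(b)] If Assumptions~\ref{a1} and~\ref{a4} also hold, then $\theta^*$ is the unique zero of $\E m(\theta)$, and $\Gamma$ is injective.
\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{app:2}. The equations force the weighted distribution of the baseline time from a pickup to failure to be smooth. When that time is computed with a wrong $\psi$, its density jumps at the end of the supply.

Let $\Pn$ denote the sample mean. The estimator has three steps.

\noindent\textbf{Step 1.} Let $\tilde\theta$ minimize $|\Pn m(\theta)|$ over $\Theta$.

\noindent\textbf{Step 2.} With $\rho_n=n^{-1/8}$, compute
\[
\hat\Gamma=\Pn\partial_\theta m(\tilde\theta),\qquad\hat\Sigma=\Pn m(\tilde\theta)m(\tilde\theta)^\T,\qquad\hat D=(\hat\Sigma+\rho_n)^{-1}\hat\Gamma,
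\]
and set $\bar\theta=(\bar\psi,\bar\gamma)=\tilde\theta-(\hat D^\T\hat\Gamma)^{-1}\hat D^\T\Pn m(\tilde\theta)$. Regularizing infinitely many moments in this way follows \citet{carrasco2000}.

\noindent\textbf{Step 3.} If $|\Pn m(\tilde\theta)|$ and $|\bar\theta-\tilde\theta|$ are both at most $n^{-1/4}$, put $\hat\psi=\bar\psi$. Otherwise, or if $\bar\theta$ is undefined, take the patients with $K\ge1$, $V_K=W_K$, $\tau\le t_1$ and $|\tau-W_K-w|\le n^{-1/3}$. Let $\hat\psi$ be the coefficient in the logistic regression of $\one(\tau\le W_K+w)$ on $z_{\tau-}$ among them. This fallback is an ordinary regression discontinuity comparison \citep{hahn2001} and serves only as a safeguard.

As in \citet{wang2024}, the efficiency bound is defined through a score for $\psi$. We say that \emph{the score exists} if there is a path $P_\psi$, differentiable in quadratic mean at $P_{\psi^*}=P$ with score $S_\psi$, such that $P_\psi$ satisfies Assumption~\ref{a1} with parameter $\psi$, the same $\lambda$, and common bounds. Let $S_{\rm eff}$ be the projection of $S_\psi$ on $\Lambda^\perp$. No regular asymptotically linear estimator has smaller asymptotic variance than $\{\E(S_{\rm eff}S_{\rm eff}^\T)\}^{-1}$ \citep[Chapter~4]{tsiatis2006}.

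\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{a2} and~\ref{a3} hold.
\begin{enumerate}
\item[(a)] The estimator $\hat\psi$ is consistent, whether or not Assumptions~\ref{a1} and~\ref{a4} hold.
\item[(b)] Under Assumptions~\ref{a1} and~\ref{a4}, $\tilde\theta-\theta^*=-(\Gamma^\T\Gamma)^{-1}\Gamma^\T\Pn m(\theta^*)+o_P(n^{-1/2})$.
\item[(c)] If in addition the score exists, then $\E(S_{\rm eff}S_{\rm eff}^\T)$ is nonsingular and
\[
\hat\psi-\psi^*=\{\E(S_{\rm eff}S_{\rm eff}^\T)\}^{-1}\,\Pn S_{\rm eff}+o_P(n^{-1/2}).
\]
Thus $\hat\psi$ attains the efficiency bound of the model defined by Assumption~\ref{a1} and $\lambda(\gamma)$. The $\psi$-block of $(\hat D^\T\hat\Gamma)^{-1}$ estimates this bound consistently.
\end{enumerate}
\end{theorem}

The proof is in Supplementary material~\ref{app:3}. The score $S_\psi$, whose intractability led \citet{yang2020} and \citet{wang2024} to a linear class, never has to be computed. No model is needed for $U$, $L$ or $\xi$.

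\subsection{Records without early pickups}\label{sec:lock}

If pickups occur only in gaps, Theorem~\ref{thm1} shows that more must be assumed about $\xi$. It is enough that $\xi$ be constant over one window, provided that a patient who has just run out refills faster than one who is long overdue. In this subsection the window of Assumption~\ref{a3} is known. The working model $\lambda(\gamma)$ may vanish, and it is bounded together with its first two derivatives. Let $W'<W''$ be the first two pickups after $s$, taken to be infinite if they do not occur.

\begin{assumption}\label{a5}\textnormal{\textbf{(Locally Constant Confounder and Declining Refill Hazard)}}
On $B_0$, the process $\xi$ is constant on $[s,s']$, and $\alpha$ has no jump at any $\F$-predictable time in $(s,s')$. There are constants $0<l_0\le l_1<l_2$ such that on $B_0$, for every $\gamma$ and $t\le s'\wedge\tau$,
\[
\lambda_t(\gamma)=l(t-s;\gamma)\ \text{ if }s<t\le W',\qquad\lambda_t(\gamma)\ge l_2\ \text{ if }W'+w<t\le W''.
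\]
The function $l$ is determined by $\Hb_s$, has values in $[l_0,l_1]$, and has three bounded derivatives.
\end{assumption}

Put $J_1=\int_s^{W'}\lambda_t(\gamma)\dd t$ and $J_2=\int_s^{W''}\lambda_t(\gamma)\dd t$, and let $Q$ be the inverse of $t\mapsto\int_0^tl(r;\gamma)\dd r$. For a small $x_0>0$, choose smooth probability densities $\pi$ and $\varphi$ with compact supports in $(0,x_0)$ and $(2x_0,3x_0)$. Let $q\ge0$ be smooth and supported in $[-1,1]$, with $q(0)=1$. Define
\begin{align}
F(x)&=\varphi(x)\,q\big[\{U(\psi)-U_s(\psi)-Q(x)-w\exp(\psi^\T z_s)\}/\delta\big],\notag\\
m(\theta;B,\delta)&=\one_{B\cap B_0}\{F'(J_1)\one(W'<\tau)-\pi(J_1)F(J_2)\one(W''<\tau)\}.\label{mom2}
\end{align}
Form an $\ell^2$-valued function $m$ as before, with $\delta$ running through a sequence of sufficiently small numbers that tends to zero. We say that such a function \emph{determines $\gamma$} if $\gamma\mapsto\E m(\psi^*,\gamma)$ vanishes only at $\gamma^*$ and has an injective derivative there. This condition is void when $\gamma$ is known.

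\begin{theorem}\label{thm4}
Suppose that Assumptions~\ref{a1}--\ref{a3} and~\ref{a5} hold, with $\lambda=\lambda(\gamma^*)$ and $\theta^*$ interior to $\Theta$. Then the functions \eqref{mom2} have mean zero at $\theta^*$, and $\E m(\psi,\gamma)=0$ implies $\psi=\psi^*$. If $m$ determines $\gamma$, then $\Gamma$ is injective and the estimator of Step~1 has the expansion in Theorem~\ref{thm3}(b).
\end{theorem}

Supplementary material~\ref{app:4} gives the proof and an example with unknown $\gamma$.

\section{Censoring}\label{sec:cens}

Patients who adhere poorly may also leave the database sooner. Censoring is then not ignorable, and the usual inverse probability weights depend on $\xi$. We return to the setting of \eqref{mom}. Let $C$ be the censoring time and $N^C_t=\one(C\le t,\,C<\tau)$.

\begin{assumption}\label{a6}\textnormal{\textbf{(Censoring through the Unmeasured Confounder)}}
The process $N^C$ is $\G'$-adapted with intensity $\one(t\le C\wedge\tau)(\mu_t+\xi_{t-}\nu_t)$, and no two of $\xi$, $N$ and $N^C$ jump together. Here $\mu=\mu(\gamma^*)$ and $\nu=\nu(\gamma^*)$ belong to $\F$-predictable models that are bounded together with two derivatives in $\gamma$, and $\lambda(\gamma)+\nu(\gamma)$ is bounded away from zero on $(0,\tau]$. Assumption~\ref{a2} holds with the history of $N^C$ added to $\F$.
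\end{assumption}

Ignorable censoring is the case $\nu=0$, and $\nu$ may be negative. Define
\[
\Omega_t(\gamma)=(1-N^C_t)\exp\Big\{\int_0^{t\wedge\tau}\mu_r(\gamma)\dd r\Big\}\prod_{k\ge1:\,W_k\le t}\Big\{1+\frac{\nu_{W_k}(\gamma)}{\lambda_{W_k}(\gamma)}\Big\}.
\]
This is a likelihood ratio weight, as in \citet{roysland2011}. It removes censoring and adds $\xi\nu$ to the pickup intensity, so that $\xi$ cancels. Let $m^C(\theta)$ be $\Omega_\tau(\gamma)$ times the function built from \eqref{mom} with $\lambda+\nu$ in the denominator. It is zero for censored patients and so can be computed from the observed data.

\begin{theorem}\label{thm5}
Suppose that Assumptions~\ref{a1}, \ref{a3} and~\ref{a6} hold, with $\lambda=\lambda(\gamma^*)$ and $\theta^*$ interior to $\Theta$. Then $\E m^C(\theta^*)=0$, and $\E m^C(\psi,\gamma)=0$ implies $\psi=\psi^*$. If $m^C$ determines $\gamma$, then Theorem~\ref{thm3}(b) holds with $m^C$ in place of $m$.
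\end{theorem}

The proof is in Supplementary material~\ref{app:5}.

\section{Discussion}

Repeated refills make it possible to fit the ctSFTM at the parametric rate, and efficiently, in the presence of an unmeasured and time-varying tendency to adhere.

The gain has a price. Assumptions~\ref{a2} and~\ref{a3} are not made by \citet{wang2024}, and our root-$n$ results need a parametric model for $\lambda$. If that model is wrong, or if adherence declines systematically before failure for unrecorded reasons, we prove consistency only. When there is in fact no unmeasured confounding, an estimator that assumes so can be more precise than ours. We do not claim efficiency in Theorems~\ref{thm4} and~\ref{thm5}. We have also not determined when the information is positive for unrestricted $\lambda$. Finally, the weights in \eqref{mom} are large when early pickups are rare, and the behaviour in finite samples remains to be studied.

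\clearpage
\appendix
\noindent{\large\bf Supplementary material}

\section{Three lemmas}

Identity \eqref{key} has a converse. Suppose that $\E G(h)=\E(\zeta\int h\lambda\dd t)$ for all bounded $\G$-predictable $h$, where $\zeta$ takes values in a compact subset of $(0,\infty)$. Then Assumption~\ref{a1} holds with $\G'=\G$ and $\xi_t=\E(\zeta\mid\G_t)$. We use this version of $\xi$ in Sections A--D. Constants $c_1,c_2,\dots$ depend only on the assumed bounds.

Under Assumption~\ref{a1}, put $M_t=N_t-\int_0^t\xi\lambda\dd r$. For a square-integrable function $X$ of $O$, let $X_t=\E(X\mid\G_t)$. The Kunita--Watanabe decomposition writes uniquely $X_t=R^X_t+\int_0^ta\dd M$, where $\|a\|<\infty$ and $R^X$ is a square-integrable martingale with $\langle R^X,M\rangle=0$. Put $f^X_t=X_{t-}+a_t$, so that $\|f^X\|<\infty$. Both $R^X$ and $f^X$ are linear in $X$.

\begin{lemma}\label{lemA}
\begin{enumerate}
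\item[(a)] If $\|h\|<\infty$, then $\E\{XG(h)\}=\E\int hf^X\xi\lambda\dd t$.
\item[(b)] $\E X^2\le c_1\{\E(R^X_{\bar\tau})^2+\|f^X\|^2\}$.
\item[(c)] Let $f$ be bounded and predictable, and let $R$ be a bounded martingale orthogonal to $M$. There is a variable $X=X(f,R)$, linear in $(f,R)$, with $f^X=f$, $R^X=R$ and $|X|\le c_2(\sup|f|+\sup|R|)$.
\item[(d)] Every mean-zero square-integrable martingale orthogonal to $M$ is an $L^2$ limit of bounded ones.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} (a) The variable $G(h)=\int h\dd M+\int h\xi\lambda\dd t$ has $L^2$ norm at most $c_3\|h\|$. Conditioning at each pickup time gives
\[
\E\{XG(h)\}=\E\int h_tX_t\dd N_t=\E\int hX_-\dd N+\E\int h\dd[X,M]=\E\int h(X_-+a)\xi\lambda\dd t.
\]

(b) By orthogonality,
\[
\E X_t^2=\E(R^X_t)^2+\E\int_0^t(f^X-X_-)^2\xi\lambda\dd r\le\E(R^X_{\bar\tau})^2+c_4\|f^X\|^2+c_4\int_0^t\E X_r^2\dd r.
\]
Apply Gronwall's inequality.

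(c) Solve the linear equation $X_t=R_t+\int_0^t(f-X_-)\dd M$ path by path. At a pickup it gives $X_{W_k}=f_{W_k}+\Delta R_{W_k}$, and $X_0=R_0$. From $W_k$ until the next pickup,
\[
X_t=X_{W_k}+R_t-R_{W_k}-\int_{W_k}^t(f-X)\xi\lambda\dd r.
\]
Gronwall's inequality on each such interval gives the bound, which does not depend on $k$. So $X_t$ is a bounded martingale, and $X=X_{\bar\tau}$ has the stated properties.

(d) Approximate the terminal value in $L^2$ by bounded mean-zero variables $Y$. The map $Y\mapsto R^Y_{\bar\tau}$ is an orthogonal projection, so $R^Y$ approximates the given martingale. By (a), $|\E\int hf^Y\xi\lambda\dd t|\le\sup|Y|\,\E\int|h|\xi\lambda\dd t$ for all $h$, so $f^Y$ has a bounded version. Hence $R^Y_t=Y_t-\int_0^t(f^Y-Y_-)\dd M$ is bounded when stopped at the $k$th pickup. Stopping preserves orthogonality, and the stopped martingales converge to $R^Y$ in $L^2$ as $k\to\infty$. \hfill$\square$

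\medskip
We shall use the following observation several times. Suppose that an expectation which is linear in $\one_B\kappa$, and continuous in $\kappa$ for the $C^2$ norm with an integrable bound, vanishes on our countable family. Pass to a regular conditional law given $\Hb_s$. Then, almost surely, the conditional expectation vanishes for all $\kappa$ simultaneously. Therefore \emph{$\kappa$ may be chosen to depend on $\Hb_s$}.

\begin{lemma}\label{lemB}
If $\lambda$ is bounded away from zero on $(0,\tau]$, the integrands $h$ of the countable family \eqref{mom} at $\theta^*$ span a dense subspace of $\cH$.
\end{lemma}

\noindent\textit{Proof.} Let $y$ be predictable, with $\|y\|<\infty$, and orthogonal to these integrands. We show that $y\perp\cH$. For $r\in[0,1)$ let $T_r$ be the $\G$-stopping time at which $U_t=rU$, and put $\hat y_r=U^{1/2}y_{T_r}$. Then $\E\int_0^1\hat y_r^2\dd r<\infty$.

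Fix $r\in(0,1)$ and $\phi\in C_c^\infty(r,1)$, and put $\Phi=\int_0^1\hat y_x\phi'(x)\dd x$. Choose
\[
\kappa(v,u)=(U_s+u)^{1/2}\chi(u)\,\phi\{(U_s+v)/(U_s+u)\},
\]
where $\chi$ is any smooth function with compact support in $\{u>0:U_s<r(U_s+u)\}$. This $\kappa$ is admissible, and orthogonality gives $\E\{\chi(U-U_s)\Phi\mid\Hb_s\}=0$. Hence $\E\{\Phi\one(s<T_r)\mid\Hb_s,U\}=0$.

The events $B\cap\{s<T_r\}$, with $s$ rational and $B\in\sigma(\Hb_s,U)$, form a $\pi$-system that contains the whole space and generates $\G_{T_r-}$ up to null sets. So $\E(\Phi\mid\G_{T_r-})=0$. Applying this with a slightly larger $r$ gives $\E(\Phi\mid\G_{T_r})=0$.

It follows that $\eta_r=\E\{\int\hat y_x\pi(x)\dd x\mid\G_{T_r}\}$ is the same for all probability densities $\pi\in C_c^\infty(r,1)$. Thus $\eta$ is a square-integrable martingale on $[0,1)$. Letting $\pi$ shrink to $r$ shows that $\eta_r=\hat y_r$ at each Lebesgue point of $x\mapsto\hat y_x\in L^2(P)$, and so for almost every $r$.

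For $h\in\cH$, let $\hat h_r$ be $U^{1/2}h\lambda\exp(-\psi^{*\T}Z)$ evaluated at $T_r$. Then $\hat h$ is square-integrable, $\int_0^1\hat h_r\dd r=0$, and $\int hy\lambda\dd t=\int_0^1\hat h_r\hat y_r\dd r$. For $r_0<1$, the martingale property gives
\[
\E\int hy\lambda\dd t=\E\Big(\eta_{r_0}\int_0^1\hat h_r\dd r\Big)+\int_{r_0}^1\E\{\hat h_r(\eta_r-\eta_{r_0})\}\dd r.
\]
The first term is zero. The second tends to zero as $r_0\uparrow1$, because $\E(\eta_r-\eta_{r_0})^2\le\E\hat y_r^2$ for almost every $r>r_0$. \hfill$\square$

\begin{lemma}\label{lemC}
Let the hazard be as in Assumption~\ref{a2}, and fix $\psi$. For $k\ge1$ let $d_k>0$ be $\F_{W_k}$-measurable, put $y_{k,t}=U_t(\psi)-U_{W_k}(\psi)-d_k$, and let $\sigma_k$ be the first zero of $y_{k,\cdot}$. Let $c_{k,t}$ be $\F$-predictable and zero outside $(W_k,t_1]$, with $\E\sum_k\sup_t|c_{k,t}|<\infty$. On $\{\sigma_k<\tau\}$, suppose that $c_{k,\cdot}$ has one-sided limits $c_k^\pm$ at $\sigma_k$, and that $\alpha$ is continuous there unless both limits are zero. Then, for bounded measurable $q$ with compact support, as $\delta\downarrow0$,
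\begin{multline*}
\E\sum_kc_{k,\tau}\,\delta^{-1}q(y_{k,\tau}/\delta)\\
\to\E\sum_k\one(\sigma_k<\tau)\alpha_{\sigma_k}\Big\{c_k^-e^{(\psi^*-\psi)^\T Z_{\sigma_k-}}\int_{-\infty}^0q+c_k^+e^{(\psi^*-\psi)^\T Z_{\sigma_k}}\int_0^\infty q\Big\}.
\end{multline*}
\end{lemma}

\noindent\textit{Proof.} The integrand is predictable, so the left side equals
\[
\E\sum_k\int_{W_k}^\tau c_{k,t}\,\delta^{-1}q(y_{k,t}/\delta)\,\alpha_te^{(\psi^*-\psi)^\T Z_t}\dd y_{k,t}.
\]
The $k$th integral is bounded by a constant times $\sup_t|c_{k,t}|$. Substitute $x=y_{k,t}/\delta$. The integral converges to the stated limit if $y_{k,\tau}>0$. It is eventually zero if $y_{k,\tau}<0$, or if $y_{k,\tau}=0$ and $\tau>t_1$. The event $\{y_{k,\tau}=0,\ \tau\le t_1\}$ is null, because $\tau$ has a hazard and $y_{k,\cdot}$ is strictly increasing before $\tau$. Dominated convergence finishes the proof. \hfill$\square$

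\section{Proof of Theorem~\ref{thm1}}\label{app:1}

Put $\cS=\{G(h):h\in\cH\}$.

\emph{The space $\cS$ is closed.} Apply Lemma~\ref{lemA}(a,b) to $X=X\{h\one(|h|\le j),0\}$ and let $j\to\infty$. The Cauchy--Schwarz inequality gives $\|h\|^2\le c_5\E G(h)^2$. The reverse inequality was noted in the proof of that lemma. The space $\cH$ is closed, being the kernel of the bounded operator $I:h\mapsto\int h\lambda\dd t$ into $L^2(P)$. Hence $\cS$ is closed.

\emph{The stated set lies in $\Lambda^\perp$.} Take a nuisance submodel with score $X$ and direction $\beta$, and let $h\in\cH$. The process $h\lambda/\lambda^\epsilon=h\{1-\epsilon\beta+o(\epsilon)\}$ is balanced for $\lambda^\epsilon$, and $G(|h|)$ is $P_\epsilon$-integrable by the Cauchy--Schwarz inequality. So $\E_\epsilon G(h\lambda/\lambda^\epsilon)=0$ by \eqref{key}. Differentiating at zero gives
\begin{equation}\label{orth}
\E\{XG(h)\}=\E G(h\beta).
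\end{equation}

\emph{Two families of submodels.} First let $\eta$ be a bounded martingale, let $R$ be a bounded mean-zero martingale orthogonal to $M$, and put $X=X(\eta_-/\xi_-,R)$. For small $\epsilon$, $\mathrm dP_\epsilon=(1+\epsilon X)\dd P$ is a probability law. By Lemma~\ref{lemA}(a), for bounded predictable $h$,
\[
\E_\epsilon G(h)=\E\int h(\xi+\epsilon\eta)\lambda\dd t=\E_\epsilon\Big(\frac{\xi_{\bar\tau}+\epsilon\eta_{\bar\tau}}{1+\epsilon X}\int h\lambda\dd t\Big).
\]
By the converse of \eqref{key}, $P_\epsilon$ satisfies Assumption~\ref{a1} with the same $\lambda$. Thus $X\in\Lambda$.

Second, take a path $\lambda^\epsilon$ with direction $\beta$. Put $X^\epsilon=X(\lambda^\epsilon/\lambda-1,0)$ and $\mathrm dP_\epsilon=(1+X^\epsilon)\dd P$. In the same way,
\[
\E_\epsilon G(h)=\E\int h\xi\lambda^\epsilon\dd t=\E_\epsilon\Big(\frac{\xi_{\bar\tau}}{1+X^\epsilon}\int h\lambda^\epsilon\dd t\Big).
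\]
By Lemma~\ref{lemA}(c), $X^\epsilon=\epsilon X(\beta,0)+o(\epsilon)$ uniformly. So this is a nuisance submodel with direction $\beta$ and score $X(\beta,0)$.

\emph{The space $\Lambda^\perp$ lies in the stated set.} Let $X$ have mean zero and be orthogonal to $\cS$. By Lemma~\ref{lemA}(a), $\xi_-f^X$ is orthogonal to $\cH=\ker I$. It therefore lies in the closure of the range of the adjoint of $I$. This adjoint maps $Y$ to the left-continuous version of the martingale $\E(Y\mid\G_t)$, and bounded $Y$ are dense in $L^2(P)$. So there are bounded martingales $\eta^j$ with $\|\eta^j_-/\xi_--f^X\|\to0$.

Choose bounded $R^j\to R^X$ as in Lemma~\ref{lemA}(d). By Lemma~\ref{lemA}(b), $X(\eta_-^j/\xi_-,R^j)\to X$ in $L^2$, so $X\in\Lambda$. Since $\cS$ is closed, $\Lambda^\perp\subseteq\cS$. Orthogonality to $X(\beta,0)$ and \eqref{orth} give the side condition.

If $\lambda$ is unrestricted, $\mathcal B$ contains every bounded $\F$-predictable process. Since $\E G(h\beta)=\E\int\beta_t\lambda_t\E(\xi_{t-}h_t\mid\F_{t-})\dd t$, the side condition takes the stated form.

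\emph{Bounded $K$.} Let $h\in\cH$ and $Y_t=\int_0^th\lambda\dd r$. We use downward induction on $k$. Suppose that $Y_{W_{k+1}}=0$ on $\{K\ge k+1\}$, which is vacuous for large $k$. Then
\[
0=\E\int|Y_t|\one(N_{t-}=k)\dd N_t=\E\int|Y_t|\one(N_{t-}=k)\xi_t\lambda_t\dd t.
\]
So $Y^2$, whose derivative is $2Yh\lambda$, is constant from $W_k$ to the next pickup or to $\tau$. It is zero at the right endpoint in both cases. Hence $Y=0$ on this interval, including at $W_k$. It follows that $Y\equiv0$, so $\|h\|=0$ and $G(h)=0$. \hfill$\square$

\section{Identification of $\psi^*$: proof of Theorem~\ref{thm2}}\label{app:2}

Take $s$, $s'$ and $B_0$ from Assumption~\ref{a3}, and write $z=z_s$. Let $q$ be smooth and supported in $[-1,1]$, with $q(0)=1$. Let $\varphi\ge0$ be smooth and nonzero, with compact support in $(0,v_0)$. Put $v_k=U_{W_k}(\psi)-U_s(\psi)$. Choose $v_0$ so small that $0<v_k<v_0$ forces $s<W_k<(s+s'-w)/2$ for all $\psi$. For small $\delta$ the function
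\[
\kappa_{\delta,\psi}(v,u)=\varphi(v)\,q\{(u-v-we^{\psi^\T z})/\delta\}
\]
is admissible. With $B=B_0$, it turns \eqref{mom} into
\begin{equation}\label{mdelta}
m_\delta(\theta)=\sum_k\big\{\tilde\omega_k\,q(y_{k,\tau}/\delta)-\omega_k\,\delta^{-1}q'(y_{k,\tau}/\delta)\big\}.
\end{equation}
Here $y_{k,t}=U_t(\psi)-U_{W_k}(\psi)-we^{\psi^\T z}$ and
\[
\omega_k=\one_{B_0}\varphi(v_k)\exp(\psi^\T Z_{W_k-})/\lambda_{W_k}(\gamma)\ge0,
\]
and $\tilde\omega_k$ is the same with $\varphi'$ in place of $\varphi$. Both weights are bounded and known at time $W_k$.

For the terms that contribute, $Z=z$ on $[W_k,W_k+w)$. So if the patient survives that long, the zero of $y_{k,\cdot}$ is $\sigma_k=W_k+w$, with $Z_{\sigma_k-}=z$ and $Z_{\sigma_k}=A_{\sigma_k}z$. For small $\delta$ all terms vanish unless $\tau\le t_1$, so Lemma~\ref{lemC} applies. Put
\[
\Xi=\sum_k\omega_k\,\alpha_{\sigma_k}\one(\sigma_k<\tau,\ A_{\sigma_k}=0).
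\]
The pickup intensity is bounded below off treatment, and the pickup and failure intensities are bounded above. Hence, given $\Hb_s$ and on $B_0$, there is positive probability that the first pickup after $s$ falls in $s+\{\varphi>0\}$ and is followed by $w$ units of time with neither pickup nor failure. Therefore
\begin{equation}\label{pos}
\E(\Xi\mid\Hb_s)>0\quad\text{on }B_0.
\end{equation}

(a) Suppose that $\E m(\theta)=0$. Then $\E\{c\,m_\delta(\theta)\}=0$ for every bounded function $c$ of $\Hb_s$. Take $c=(\psi^*-\psi)^\T z$. By Lemma~\ref{lemC}, the first term of \eqref{mdelta} contributes $O(\delta)$. Since $\int_{-\infty}^0q'=1$ and $\int_0^\infty q'=-1$, the second gives
\[
0=\lim_{\delta\downarrow0}\E\{c\,m_\delta(\theta)\}=-\E\{c(e^c-1)\Xi\}.
\]
Now $c(e^c-1)>0$ unless $c=0$. By \eqref{pos}, $c=0$ on $B_0$, and Assumption~\ref{a3} gives $\psi=\psi^*$.

(b) We have $\E m(\theta^*)=0$ by \eqref{key}. Suppose that $\Gamma$ annihilates $(a,b)$, and let a dot denote the derivative at $\theta^*$ in this direction. The derivative $\dot m_\delta$ has two parts. The derivative with $\kappa$ held fixed has conditional mean zero given $\Hb_s$, because $\Gamma$ annihilates $(a,b)$. The other part is \eqref{mom} at $\theta^*$ with the admissible function $\dot\kappa_{\delta,\psi}$, and it also has conditional mean zero. So $\E(c\,\dot m_\delta)=0$ for $c=a^\T z$.

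With $q_2(x)=xq''(x)$ and all kernels evaluated at $y_{k,\tau}/\delta$,
\[
\dot m_\delta=\sum_k\Big\{\dot{\tilde\omega}_k\,q+(\tilde\omega_k\dot y_{k,\tau}-\dot\omega_k)\,\delta^{-1}q'-\omega_k\frac{\dot y_{k,\tau}}{y_{k,\tau}}\,\delta^{-1}q_2\Big\}.
\]
Apply Lemma~\ref{lemC} with $\psi=\psi^*$. The first term contributes $O(\delta)$. The contribution of the second tends to zero, since its multiplier is continuous in time and $\int q'=0$. For the third, $\dot y_{k,t}/y_{k,t}=c$ on $(W_k,\sigma_k)$, while for $t>\sigma_k$
\[
\frac{\dot y_{k,t}}{y_{k,t}}=\frac{\int_{\sigma_k}^ta^\T Z_re^{\psi^{*\T}Z_r}\dd r}{\int_{\sigma_k}^te^{\psi^{*\T}Z_r}\dd r}.
\]
This ratio is bounded and tends to $A_{\sigma_k}c$ as $t\downarrow\sigma_k$. Since $\int_{-\infty}^0q_2=-1$ and $\int_0^\infty q_2=1$, we obtain
\[
0=\lim_{\delta\downarrow0}\E(c\,\dot m_\delta)=\E(c^2\,\Xi).
\]
Hence $a=0$.

It remains to treat $\gamma$. Write the coordinates of $m(\theta^*)$ as $G(h_j)$. With $a=0$ we have $\E\int h_j\,\xi\,b^\T\partial_\gamma\log\lambda(\gamma^*)\,\lambda\dd t=0$ for all $j$. By Lemma~\ref{lemB} this extends to all $h\in\cH$, so $b=0$ by Assumption~\ref{a4}. Likewise, a zero of $\E m$ has $\psi=\psi^*$ by (a). Lemma~\ref{lemB} then shows that $\xi\lambda(\gamma^*)/\lambda(\gamma)$ is driftless, so $\gamma=\gamma^*$. \hfill$\square$

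\section{Proof of Theorem~\ref{thm3}}\label{app:3}

The function $m$ and its first two derivatives have an envelope with moments of all orders. So their sample means in $\ell^2$ converge at rate $n^{-1/2}$ for each $\theta$. By compactness and the Lipschitz bound,
\begin{equation}\label{ulln}
\sup_{\theta\in\Theta}|\Pn m(\theta)-\E m(\theta)|=o_P(1).
\end{equation}

(a) By Theorem~\ref{thm2}(a) and compactness, $|\E m(\theta)|$ is bounded away from zero on $\{|\psi-\psi^*|\ge\epsilon\}$. By \eqref{ulln}, the probability that Step~3 accepts $\bar\psi$ while $|\bar\psi-\psi^*|>2\epsilon$ tends to zero.

For the fallback, divide the logistic log-likelihood by $n\delta_n$, where $\delta_n=n^{-1/3}$. Its variance is $O\{(n\delta_n)^{-1}\}$. For its mean, use Lemma~\ref{lemC} on the calendar clock $U_t(0)$ with $d_k=w$, noting that $\{K=k\}=\{N_{\tau-}=k\}$. Almost surely $\sigma_k=W_k+w$ is not a pickup time and differs from $t_1$. So the mean tends to
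\[
\E\sum_k\one(\sigma_k<\tau\wedge t_1,\,N_{\sigma_k}=k,\,V_k=W_k)\,\alpha_{\sigma_k}\big\{e^{\psi^{*\T}z}\psi^\T z-(1+e^{\psi^{*\T}z})\log(1+e^{\psi^\T z})\big\},
\]
where $z=z_{\sigma_k}$. This limit has zero gradient at $\psi^*$. It is strictly concave by Assumption~\ref{a3} and the argument for \eqref{pos}. If random concave functions converge pointwise in probability to a function with a unique maximizer, their maximizers converge to it \citep[Appendix~II]{andersen1982}. This proves (a).

(b) Theorem~\ref{thm2}(b) and \eqref{ulln} give consistency of $\tilde\theta$. Hence
\[
\Pn m(\tilde\theta)=\Pn m(\theta^*)+\{\Gamma+o_P(1)\}(\tilde\theta-\theta^*).
\]
Since $|\Pn m(\tilde\theta)|\le|\Pn m(\theta^*)|=O_P(n^{-1/2})$ and $\Gamma$ is injective, $\tilde\theta-\theta^*=O_P(n^{-1/2})$. The first-order condition $\hat\Gamma^\T\Pn m(\tilde\theta)=0$ gives the expansion.

(c) Write $m=m(\theta^*)$. Define $T:\ell^2\to L^2(P)$ by $Tx=x^\T m$, so that $\Sigma=\E mm^\T=T^*T$. By Lemma~\ref{lemB} and the first step of Section~\ref{app:1}, the closure of the range of $T$ is $\cS$. Put $S_\gamma=X\{\partial_\gamma\log\lambda(\gamma^*),0\}$ and $S=(S_\psi^\T,S_\gamma^\T)^\T$. We claim that
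\begin{equation}\label{info}
\Gamma=-\E(mS^\T)=-T^*S.
\end{equation}
For the $\gamma$-columns this is Lemma~\ref{lemA}(a). For the $\psi$-columns, let $p_\psi$ and $p$ be the densities of $P_\psi$ and $P$. For each coordinate $j$,
\[
0=\E_\psi m_j(\psi,\gamma^*)=\int m_j(p_\psi^{1/2}-p^{1/2})(p_\psi^{1/2}+p^{1/2})+\E_\psi\{m_j(\psi,\gamma^*)-m_j\}.
\]
The moments $\E_\psi K^4$ are uniformly bounded. So $m_jp_\psi^{1/2}\to m_jp^{1/2}$ in $L^2$ and $\E_\psi\partial_\psi m_j\to\E\partial_\psi m_j$. Differentiating at $\psi^*$ gives \eqref{info}.

Let $S^\circ$ be the projection of $S$ on $\cS$, and put $\mathcal I=\E S^\circ S^{\circ\T}$. Since $\Gamma=-T^*S^\circ$ is injective, $\mathcal I$ is nonsingular. Put $D_n=(\Sigma+\rho_n)^{-1}\Gamma$. By the spectral theorem,
\begin{equation}\label{spec}
D_n^\T m=-TT^*(TT^*+\rho_n)^{-1}S\to-S^\circ\ \text{ in }L^2(P),\qquad D_n^\T\Gamma=-\E(D_n^\T mS^\T)\to\mathcal I.
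\end{equation}
By (b) and the envelope, $\hat\Gamma-\Gamma$ and $\hat\Sigma-\Sigma$ are $O_P(n^{-1/2})$ in Hilbert--Schmidt norm. The resolvent identity gives $\hat D-D_n=O_P(n^{-1/2}\rho_n^{-2})=O_P(n^{-1/4})$, while $D_n=O(n^{1/8})$. Hence $\hat D^\T\hat\Gamma\to\mathcal I$ in probability. A Taylor expansion about $\tilde\theta$ gives
\[
\bar\theta-\theta^*=-(\hat D^\T\hat\Gamma)^{-1}\hat D^\T\{\Pn m+O_P(n^{-1})\}=\mathcal I^{-1}\Pn S^\circ+o_P(n^{-1/2}).
\]
The last step uses that $D_n^\T m+S^\circ$ has mean zero and, by \eqref{spec}, vanishing variance. In particular, Step~3 accepts $\bar\psi$ with probability tending to one.

By Theorem~\ref{thm1} and \eqref{orth}, $\Lambda^\perp$ is the orthogonal complement of $S^\circ_\gamma$ in $\cS$. So $S_{\rm eff}$ is the residual of $S_\psi^\circ$ after linear regression on $S_\gamma^\circ$. By block inversion, the $\psi$-block of $\mathcal I^{-1}$ is $\{\E(S_{\rm eff}S_{\rm eff}^\T)\}^{-1}$, and the $\psi$-part of $\mathcal I^{-1}S^\circ$ is this matrix times $S_{\rm eff}$. \hfill$\square$

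\section{Proof of Theorem~\ref{thm4}}\label{app:4}

Work on $B_0$. Put $d=w\exp(\psi^\T z_s)$ and $\delta_0=x_0(1/l_1-1/l_2)$, and take $\delta$ smaller than $\delta_0$ and than every possible value of $d$. Take $x_0$ so small that $3x_0/l_0$ is a small fraction of $s'-s-w$. Pickups after $s'$ then contribute nothing to \eqref{mom2}. For $x_1<x_0$ and $2x_0<x_2<3x_0$, the bound $Q'\ge1/l_1$ gives
\begin{equation}\label{slack}
Q(x_1)+(x_2-x_1)/l_2\le Q(x_2)-\delta_0.
\end{equation}

\emph{Unbiasedness.} We use the time-change theorem \citep{aalen1978}: on an extension of the probability space, a counting process with a continuous compensator is a unit Poisson process evaluated at that compensator, and the Poisson process is independent of the initial $\sigma$-field. So on $(s,s'\wedge\tau]$, and given $\G'_s$, the process $N_t-N_s$ is a Poisson process of rate $\xi_s$ evaluated at $\int_s^t\lambda\dd r$. Let $x_1<x_2$ be its first two points. At $\theta^*$ the function $F$ is $\G'_s$-measurable. We check that each point is realized as a pickup whenever its term is nonzero.

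Suppose that $F'(x_1)\neq0$ or $\pi(x_1)F(x_2)\ne0$. Then $U-U_s\ge Q(x_1)+d-\delta>Q(x_1)$. If there were no pickup in $(s,s'\wedge\tau]$, we would have $U-U_s=\tau-s<Q(x_1)$. So $W'<\tau$ and $J_1=x_1$.

Suppose that $\pi(x_1)F(x_2)\ne0$ and that there is no second pickup by $s'\wedge\tau$. Then $\tau<W'+w+(x_2-x_1)/l_2<s'$. By \eqref{slack}, $U-U_s\le Q(x_2)+d-\delta_0$, which contradicts $F(x_2)\ne0$. So $W''<\tau$ and $J_2=x_2$.

The expression in braces in \eqref{mom2} therefore equals $F'(x_1)-\pi(x_1)F(x_2)$. Both terms have conditional mean $\int F(x)\xi_s^2e^{-\xi_sx}\dd x$. For the first this is integration by parts. For the second, $(x_1,x_2)$ has density $\xi_s^2e^{-\xi_sx_2}$ on $\{x_1<x_2\}$, and the support of $\pi$ lies to the left of that of $F$.

\emph{Identification and rank.} For every $\theta$, $Q(J_1)=W'-s$ on the support of the first term of \eqref{mom2}. That term thus has the form \eqref{mdelta}, with the single pickup $W'$ and weight $\omega=\one_{B\cap B_0}\varphi(J_1)Q'(J_1)$. Inequality \eqref{pos} holds as before.

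The second term is a bounded $\F_{W''}$-measurable multiple of $q(y_\tau/\delta)$, where $y_t=U_t(\psi)-U_s(\psi)-Q(J_2)-d$. By \eqref{slack}, $y_{W''}\le-\delta_0$. The zero of $y$ is therefore a predictable time after $W''$. If it is reached, it is within a constant multiple of $x_0$ of $W'+w$, and so it precedes $s'$. By Assumption~\ref{a5}, Lemma~\ref{lemC} applies, and this term has mean $O(\delta)$. Its derivative at $\theta^*$ is a bounded multiple of $q$ plus a multiple of $\delta^{-1}q'$ whose multiplier is continuous in time. So the mean of the derivative also tends to zero. Both statements remain true after multiplication by a bounded function of $\Hb_s$.

The two limits computed in Section~\ref{app:2} are thus unchanged. Hence $\E m(\theta)=0$ forces $\psi=\psi^*$, and a null direction $(a,b)$ of $\Gamma$ has $a=0$. If $m$ determines $\gamma$, then $\theta^*$ is the unique zero and $\Gamma$ is injective. The proof of Theorem~\ref{thm3}(b) applies. \hfill$\square$

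\medskip
As an example, let $\lambda(\gamma)$ be zero on treatment, $e^\gamma$ during the first $d_0$ units of a gap, and one afterwards, with $\gamma$ in a compact interval in $(0,\infty)$. Let $B_0$ require a current gap longer than $d_0$, and let $s'<s+w+d_0$. Only the second term of \eqref{mom2} depends on $\gamma$. With $r=e^{\gamma-\gamma^*}$, the argument above shows that its conditional mean at $\psi^*$ is
\[
\iint\pi(x)F(x')\,\xi_s^2r^{-1}\exp\{-\xi_sx-\xi_s(x'-x)/r\}\dd x\dd x'.
\]
For small $x_0$ this has a negative derivative in $r$ whenever $F\not\equiv0$, an event of positive probability. So $m$ determines $\gamma$.

\section{Proof of Theorem~\ref{thm5}}\label{app:5}

Let $M$ and $M^C$ be the $\G'$-martingales of $N$ and $N^C$. At $\gamma^*$,
\[
\mathrm d\Omega_t=\Omega_{t-}\{(\nu_t/\lambda_t)\dd M_t-\mathrm dM^C_t\},
\]
because the two terms $\xi\nu\dd t$ cancel. Also $\sup_t\Omega_t\le c_6^{K+1}$, which has moments of all orders. So $\Omega$ is a martingale. It has finite variation and no jump in common with $\xi$, so $\Omega\xi$ is a martingale too. For bounded $h\in\cH$,
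\[
\E\Big\{\Omega_\tau\int\frac{h\lambda}{\lambda+\nu}\dd N\Big\}=\E\int\Omega_{t-}h_t\dd N_t=\E\int\Omega_t\xi_th_t\lambda_t\dd t=\E\Big(\Omega_{\bar\tau}\xi_{\bar\tau}\int h\lambda\dd t\Big)=0.
\]
Thus $\E m^C(\theta^*)=0$.

Now repeat Section~\ref{app:2} in the filtration that includes the censoring history. The weights $\omega_k$ and $\tilde\omega_k$ have $\lambda+\nu$ in the denominator and acquire the predictable factor $\Omega_{t-}(\gamma)$, evaluated at $t=\tau$. This factor and its first two derivatives in $\gamma$ are bounded by $c_7^{K+1}$. They are almost surely continuous at the predictable time $\sigma_k$, because $N$ and $N^C$ have intensities. Inequality \eqref{pos} persists, since the censoring intensity is bounded.

So $\E m^C(\theta)=0$ forces $\psi=\psi^*$, and a null direction $(a,b)$ of the derivative has $a=0$. If $m^C$ determines $\gamma$, the proof of Theorem~\ref{thm3}(b) applies. \hfill$\square$

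\section{An example}\label{app:ex}

Take $p=1$ and no covariates. Let $\xi$ be constant in time and uniform on $\{1,2\}$. Given $\xi=x$, let $U$ have density $f_x(u)\propto e^{xu}(\bar u-u)^4$ on $[0,\bar u]$. Generate pickups with intensity $\xi\exp(\gamma^*A_{t-})$, and let failure occur when $\int_0^t\exp(\psi^*A_r)\dd r$ reaches $U$. Choose $t_1>2w$ and $\bar u>t_1\max(1,e^{\psi^*})$.

Assumption~\ref{a1} holds by construction. By Bayes' formula,
\[
\alpha_t=\frac{\sum_xx^{N_t}e^{-x\int_0^t\lambda}f_x(U_t)}{\sum_xx^{N_t}e^{-x\int_0^t\lambda}\int_{U_t}^{\bar u}f_x}.
\]
This is positive and bounded on $[0,t_1]$ and jumps only at pickups, so Assumption~\ref{a2} holds. Assumption~\ref{a3} holds with a rational $s\in(w,t_1-w)$, $s'=t_1$ and $B_0=\{\tau>s,\,N_s=0\}$.

For Assumption~\ref{a4}, fix $u_0\in(we^{\psi^*},\bar u)$. For small $\delta$, the process defined by
\[
h_t\lambda_t=\one(N_{w-\delta}=0,\ U>u_0)\,\delta^{-1}\{\one_{(w-\delta,w]}(t)-\one_{(w,w+\delta]}(t)\}
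\]
is balanced. For $y_t=\xi\,\chi(A_{t-})$, as $\delta\downarrow0$,
\[
\E\int hy\lambda\dd t\to\{\chi(1)-\chi(0)\}\,\E\{\xi\one(N_w=0,\ U>u_0)\}.
\]
This is nonzero for both processes in Assumption~\ref{a4}.

With parameter $\psi$, the density of $(K,W_1,\dots,W_K,\tau)$ is
\[
\tfrac12\sum_xx^K\Big(\prod_{k=1}^K\lambda_{W_k}\Big)e^{-x\int\lambda\dd t}f_x\{U(\psi)\}\,e^{\psi A_{\tau-}}.
\]
Its square root is continuously differentiable in $\psi$. Near $\psi^*$ the derivative is bounded by $c_8^{K+1}$ and vanishes for large $\tau$, so the score exists. All parts of Theorem~\ref{thm3} therefore apply.

In contrast, take \eqref{old} with $h_t=(1-A_{t-})U$, the true conditional mean of $U$, and the true $\F$-intensity $\E(\xi\mid\F_{t-})\lambda_t$. Its expectation at $\psi^*$ is
\[
\E\int(1-A_{t-})\operatorname{Cov}(U,\xi\mid\F_{t-})\,\lambda_t\dd t.
\]
This is strictly positive, because $f_2/f_1$ is strictly increasing. The usual estimating function is thus biased even though both of its working models are correct.

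\end{document}
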